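# Which Least Squares Sieves Preserve Shape Restrictions? With an Application to Regression Kink Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear programming confidence bands impose a shape restriction on the least squares sieve approximation of a regression function. The restriction is relaxed by a slack, because the approximation may lose the shape. We ask whether a well chosen sieve can make this slack zero, or at least small, and we classify the piecewise smooth sieves that need no slack. Convexity is preserved only by a linear function plus at most one convex regressor, and the analogous statement holds for all higher derivatives. Monotonicity is preserved only by a constant plus at most one monotone regressor, by bin indicators, and by certain step function spaces tied to special designs. Small slack is also impossible. For a design density bounded above and below, every specification that strictly extends linear regression puts a negative weight on marginal effects, and this weight is bounded away from zero uniformly over all bases and all dimensions. For the uniform design, the best attainable negative weight lies between 1/22 and 1/9.

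**Keywords:** least squares projection, linear programming, negative weights, regression kink design, shape restriction, sieve.

**JEL Classification:** C13, C14, C21

## 1 Introduction

Economic theory restricts the shape of a regression function, but a series regression estimates the projection of that function on a sieve. The projection of an increasing function need not be increasing. The linear programming method of Chiang, Kato, Sasaki and Ura (2021, henceforth CKSU) therefore relaxes each shape inequality by a slack $\delta_1$, which the researcher must supply. Since the researcher also chooses the sieve, it is natural to look for one that makes the slack unnecessary.

This paper determines when that is possible for restrictions on the sign of an $m$-th derivative. For $m\ge2$, no piecewise smooth sieve of dimension above $m+1$ preserves the restriction. For $m=1$, every such sieve of dimension above two that preserves it consists of step functions. The failure also has a minimum size. If $0\le g^{(m)}\le M$ is all that is known, every sieve of dimension at least $m+2$ needs slack of at least $cM$, where $c>0$ depends neither on the basis nor on its dimension.

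These questions connect to work on regression coefficients as weighted averages of marginal effects. Yitzhaki (1996) shows that the slope of a linear regression has nonnegative weights. Angrist and Krueger (1999), Blandhol, Bonney, Mogstad and Torgovitsky (2022), and Goldsmith-Pinkham, Hull and Kolesár (2024) study how controls and multiple treatments affect such conclusions. The closest paper is Kolesár and Plagborg-Møller (2025), who show by example that adding higher-order terms can create negative weights. Examples leave open whether some other flexible specification avoids them. Our results range over all specifications, and so give a converse to Yitzhaki's theorem.

There are also precedents in analysis. Douglas (1965) and Andô (1966) describe contractive projections through conditional expectations, which corresponds to the order $m=0$. Chalmers and Prophet (1998) study the existence of shape-preserving operators that need not be orthogonal. Orthogonality is essential here, since piecewise linear interpolation preserves convexity with any number of knots. Our lower bound resembles the Gibbs phenomenon, known for particular systems such as linear splines (Foster and Richards, 1991) and wavelets (Shim and Volkmer, 1996), but it assumes no structure on the sieve.

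The classification combines two classical tools: the lattice structure of the range of a positive projection (Schaefer, 1974), and the counting of sign changes (Karlin, 1968). For the lower bound, we examine the point where the fitted derivative has the largest homoskedastic standard error. The weight function at that point satisfies a differential inequality that forces it to overshoot.

Section 2 gives the classification, and Section 3 bounds the slack. Section 4 allows for covariates. Section 5 treats the regression kink design, and Section 6 concludes. All proofs are in the appendix.

We write $\langle g,h\rangle=E[g(X)h(X)]$, with norm $\|\cdot\|$ and Hilbert space $L^2$. The polynomials of degree at most $r$ are denoted by $\Pi_r$, and $y_\pm=\max\{\pm y,0\}$. Derivatives, and inequalities between them, are understood in the sense of distributions.

## 2 Sieves That Need No Slack

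Fix $m\ge1$, and let $X$ be scalar.

**Assumption 1 (Design).** $X$ has a density $f$ on an open interval $I$, bounded above and away from zero on compact subintervals, and $E|X|^{2m-2}<\infty$.

The regression function $g_0(x)=E[Y\mid X=x]$ is known to lie in
$$\mathcal C=\{g\in L^2: g^{(m)}\ge0\}.$$
Thus $m=1$ is monotonicity and $m=2$ is convexity. A *sieve* is a $k$-dimensional subspace $V\subset L^2$ containing $\Pi_{m-1}$, with basis $p=(p_1,\dots,p_k)^T$. Let $P$ be the orthogonal projection on $V$, and write $Pg_0=p^T\bar\beta$.

Given an i.i.d. sample, CKSU optimize the parameter of interest over the vectors $\beta$ satisfying
$$\big\|E_n[\hat\omega\hat\omega^T]^{-1/2}E_n[p(X)(Y-p(X)^T\beta)]\big\|_\infty\le cv, \tag{1}$$
$$(p^T\beta)^{(m)}\ge-\delta_1\quad\text{on } I. \tag{2}$$
Here $E_n$ is the sample mean, and $\hat\omega$ is $p(X)$ times the least squares residual. The critical value $cv$ is the conditional $1-\alpha$ quantile of $\|E_n[\hat\omega\hat\omega^T]^{-1/2}E_n[\eta\hat\omega]\|_\infty$ for Rademacher multipliers $\eta$.

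Their coverage argument needs $\bar\beta$ to satisfy (2). They obtain this from a two-sided bound on the approximation error. We study the weaker requirement (2) itself.

Say that $V$ *preserves* $\mathcal C$ if $P\mathcal C\subset\mathcal C$. In that case $\delta_1=0$ suffices. Otherwise no finite $\delta_1$ suffices for all of $\mathcal C$, because $\mathcal C$ is a cone.

**Assumption 2 (Piecewise smooth sieve).** Outside a finite subset of $I$, each $p_j$ is $m$ times continuously differentiable.

The first theorem covers convexity and all higher orders. It is proved in Appendix A.1.

**Theorem 1.** *Let $m\ge2$, and let Assumptions 1 and 2 hold. Then $V$ preserves $\mathcal C$ if and only if $V=\Pi_{m-1}+\operatorname{span}\{e\}$ for some $e\in\mathcal C$.*

For instance, quadratic regression preserves convexity, and so does a linear spline with one knot. A linear spline with two or more knots never does, whatever the knots and the design.

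Monotonicity admits more solutions, as Appendix A.2 shows.

**Theorem 2.** *Let $m=1$, and let Assumptions 1 and 2 hold. Then $V$ preserves $\mathcal C$ if and only if one of the following holds.*

*(i) $V=\operatorname{span}\{1,e\}$ for a nondecreasing $e$.*

*(ii) $V=\operatorname{span}\{1,e_1,\dots,e_N\}$ with $N\ge2$, where the $e_j$ are nondecreasing step functions whose jump sets $S_j$ are finite, nonempty and disjoint, and for each $j$ the vector*
$$\gamma(t)=\big(\operatorname{Cov}(1\{X>t\},e_i(X))\big)_{i=1}^N$$
*has the same direction at all $t\in S_j$.*

*The condition on $\gamma$ is automatic when every $S_j$ is a single point, that is, when $V$ is spanned by bin indicators. Otherwise it fails for Lebesgue almost every vector of probabilities of the intervals cut out by the jumps.*

Bin indicators are therefore the only piecewise smooth sieves of dimension above two that preserve monotonicity for every design. The exceptional cases in (ii) do occur. One example is $\operatorname{span}\{1,\operatorname{sign}(x),\operatorname{sign}(x)1\{|x|>1\}\}$ under a symmetric design on $\mathbb R$.

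## 3 Size of the Slack

One might still hope that a bound on $g_0^{(m)}$ lets the slack vanish as the sieve grows. Define
$$\Delta(V)=\inf\big\{\delta\ge0:\ -\delta\le (Pg)^{(m)}\le1+\delta\ \text{ whenever }\ 0\le g^{(m)}\le1\big\},$$
with $\inf\emptyset=\infty$. By scaling, the restriction $0\le g_0^{(m)}\le M$ needs slack $\Delta(V)M$.

If $x^m\in V$, the substitution $g\mapsto x^m/m!-g$ exchanges the two inequalities, so the lower one alone determines $\Delta(V)$. When $\Delta(V)$ is finite, the fitted $m$-th derivative at a point is then an average of $g^{(m)}$ with signed weights that integrate to one. The number $\Delta(V)$ is the essential supremum, over points, of the total negative weight.

**Assumption 3 (Bounded design).** $I=(0,1)$ and $1/\kappa\le f\le\kappa$.

The next theorem does not use Assumption 2. Its proof is in Appendix A.3.

**Theorem 3.** *Let Assumption 3 hold.*

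*(a) There is $c(m,\kappa)>0$ such that $\Delta(V)\ge c(m,\kappa)$ for every sieve of dimension $k\ge m+2$.*

*(b) If $m=1$ and $f=1$, then $\Delta(V)\ge1/22$ for every sieve that strictly contains $\Pi_1$.*

*(c) If $m=1$ and $f=1$, then $\Delta(\operatorname{span}\{1,x,|x-\frac12|\})=1/9$. Continuous linear splines with equally spaced knots have $\Delta(V)\le1$ in every dimension.*

The threshold in (a) is exact, since $\Delta(\Pi_m)=0$. Parts (b) and (c) show that, among sieves containing $\Pi_1$, the best slack is of constant order in every dimension $k\ge3$. We do not determine the best constant, and the constant in (a) is not explicit. Smoothness assumptions beyond order $m$ can make the slack vanish. The theorem shows that the choice of sieve alone cannot.

Too little slack leads to a complete loss of coverage.

**Corollary 1.** *Let Assumption 3 hold, fix a sieve $V\supsetneq\Pi_m$, and let $0\le\delta_1<\Delta(V)M$. There is a polynomial $g_0$ with $0<g_0^{(m)}<M$ such that, under independent standard normal errors, (1) and (2) have no common solution with probability tending to one.*

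## 4 Sieves with Covariates

Now let the regressors be $(X,Z)$, with the restriction imposed in $x$ only. Let $\mathcal C$ be the set of $g\in L^2$ with $\partial_x^mg(\cdot,z)\ge0$ for almost every $z$. Let $\mathcal L$ be the set of $g\in L^2$ with $g(\cdot,z)\in\Pi_{m-1}$ for almost every $z$. Appendix A.4 proves the following classification of smooth specifications.

**Theorem 4.** *Suppose that each conditional law of $X$ given $Z=z$ satisfies Assumption 1 with $I=(0,1)$. Let $V\subset L^2$ be finite dimensional, with elements that are $m$ times continuously differentiable in $x$ and have bounded $m$-th derivatives. Then $V$ preserves $\mathcal C$ if and only if*
$$V=(V\cap\mathcal L)\oplus\operatorname{span}\{e_1,\dots,e_N\},$$
*where each $e_j\in\mathcal C$ is orthogonal to $\mathcal L$ and, for almost every $z$, at most one $e_j(\cdot,z)$ is nonzero.*

For $m=1$ and a regression on $X$ and controls, this is the familiar requirement that $E[X\mid Z]$ lie in the span of the controls. The theorem adds that no smooth system of interactions can offer more than one such regressor in each of a collection of disjoint covariate cells.

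## 5 Application to Regression Kink Design

CKSU fit separate polynomials of degree $d=k/2-1$ on the two sides of a kink, and require $g_0'\le0$ on the right. The right-hand fit is the projection under the law of $X$ conditional on that side, so our results apply to $-g_0$. Kernel weighting only changes the density.

A step function cannot measure a slope. By Theorem 2, a one-sided specification that measures a slope and preserves monotonicity has only a constant and one monotone regressor. Among the dimensions $k=4,8,12$ considered by CKSU, only $k=4$ qualifies. Under concavity, Theorem 1 allows polynomials up to degree two and no further.

For polynomials, the necessary slack grows with the degree, and the sign can be wrong at the kink itself. The calculation is in Appendix A.5.

**Proposition 1.** *Let $X$ be uniform on an interval whose left end is the kink, and let $V=\Pi_d$ with $d\ge3$. There is a polynomial $g_0$ with $-M\le g_0'\le0$ whose slope at the kink is $-M$ and whose fitted slope there is*
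$$M\left\{4^{d-1}(d+2)\Big/\binom{2d+2}{d+1}-1\right\}.$$

This expression is asymptotic to $\sqrt\pi\,d^{3/2}M/16$. For $k=12$, the dimension in the empirical analysis of CKSU, it equals $31M/33$. The fitted slope can thus be nearly the negative of the true one, even in the population. This does not contradict their size result, which assumes a valid $\delta_1$. It shows how large that $\delta_1$ may have to be.

## 6 Conclusion

Least squares preserves a derivative sign restriction only for the short list of specifications in Theorems 1, 2 and 4. If the restricted derivative is only known to lie between zero and $M$, no sieve of dimension at least $m+2$ brings the required slack below a fixed fraction of $M$. The slack in the linear programming approach therefore cannot be removed by a better basis. The exact constant between $1/22$ and $1/9$ remains to be found.

# Appendix

## A Proofs for the Results in the Main Text

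Let $V_0$ be the orthogonal complement of $\Pi_{m-1}$ in $V$, with dimension $N=k-m$ and projection $P_0$. Then $(Pg)^{(m)}=(P_0g)^{(m)}$. Put
$$\tau_t(x)=\frac{(x-t)^{m-1}}{(m-1)!}1\{x>t\},$$
so that $\tau_t^{(m)}$ is the unit mass at $t$. For $q\perp\Pi_{m-1}$, define the weight function $w_q(t)=\langle q,\tau_t\rangle$.

The classification rests on four lemmas. All lemmas are proved in Appendix B.

**Lemma 1.** *Let $q\perp\Pi_{m-1}$. Then $w_q^{(m)}=(-1)^mfq$, and $w_q,\dots,w_q^{(m-1)}$ are locally absolutely continuous and tend to zero at both ends of $I$. For every $g\in\mathcal C-\mathcal C$,*
$$\langle q,g\rangle=\int w_q(t)\,g^{(m)}(dt).$$

For a function $u$ on an interval, let $\operatorname{alt}(u)$ be the supremum of the number of sets of positive measure, ordered from left to right, on which $u$ takes strictly alternating signs.

Suppose that $q\perp\Pi_{m-1}$ and that $q^{(m)}$ consists of finitely many nonzero point masses. Their locations, the *knots*, cut $I$ into open cells. Call a cell *active* if $w_q$ is not identically zero on it. A *block* is a maximal open interval made of consecutive active cells and the knots between them. Since $q=0$ on inactive cells, every knot lies inside a block or at an end of one.

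**Lemma 2.** *If a block contains $\nu$ knots and $\epsilon\in\{0,1,2\}$ of its ends lie in $I$, then on that block*
$$\nu\ge\operatorname{alt}(w_q')-1+(m-1)\epsilon.$$

**Lemma 3.** *Let $r_t$ be the residual of $\tau_t$ after projection on $\Pi_{m-1}$. Then $G(s,t)=\langle r_s,r_t\rangle>0$ for all $s,t\in I$. For $q\in\mathcal C-\mathcal C$ orthogonal to $\Pi_{m-1}$, we have $w_q(t)=\int G(s,t)\,q^{(m)}(ds)$. In particular, $w_q>0$ on $I$ if such a $q$ is a nonzero element of $\mathcal C$.*

**Lemma 4.** *If $V$ preserves $\mathcal C$, then $V_0$ has a basis $e_1,\dots,e_N\in\mathcal C$ with the following properties. Let $q_1,\dots,q_N\in V_0$ be the dual basis, let $b_{ij}=\langle q_i,q_j\rangle$, and let $S_j$ be the support of $e_j^{(m)}$ in $I$.*

*(a) The sets $S_j$ are disjoint, $w_{q_i}\ge0$ on $I$, and $w_{q_i}=0$ on $S_j$ for $j\ne i$.*

*(b) If $N\ge2$, then each $j$ has some $i\ne j$ with $b_{ij}\ne0$. Under Assumption 2, each $S_j$ is then finite.*

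### A.1 Proof of Theorem 1

Let $V=\Pi_{m-1}+\operatorname{span}\{e\}$ with $e\in\mathcal C$. The case $e\in\Pi_{m-1}$ is trivial, so take $0\ne e\perp\Pi_{m-1}$. Lemmas 1 and 3 give $\langle e,g\rangle\ge0$ for $g\in\mathcal C$, and hence $P_0g\in\mathcal C$. Conversely, Lemma 4 shows that a preserving sieve with $N\le1$ has this form. Both statements also hold for $m=1$.

Suppose now that $V$ preserves $\mathcal C$ and $N\ge2$. Choose $i\ne j$ with $b_{ij}\ne0$. Since $q_i=\sum_lb_{il}e_l$, the knots of $q_i$ are the points of the sets $S_l$ with $b_{il}\ne0$. They include $S_i$ and $S_j$.

Consider a block of $q_i$ that contains $\nu_1$ points of $S_i$ and $\nu_0$ other knots. The function $w_{q_i}\ge0$ vanishes at these other knots and at both ends of the block. It is positive somewhere between any two consecutive points of this list. Thus $\operatorname{alt}(w_{q_i}')\ge2\nu_0+2$, and Lemma 2 gives
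$$\nu_1\ge\nu_0+1+(m-1)\epsilon>\nu_0+\epsilon.$$
Every point of $S_j$ is counted by $\nu_0$ or by $\epsilon$ in some block. Summing over blocks yields $|S_i|>|S_j|$. Since $b_{ji}=b_{ij}$, the same argument yields $|S_j|>|S_i|$, a contradiction. ∎

### A.2 Proof of Theorem 2

The case $N\le1$ was settled above. Let $N\ge2$, and center the $e_j$. With $A$ their covariance matrix, the coefficient vector of $P_0\tau_t$ is
$$A^{-1}\gamma(t)=(w_{q_i}(t))_{i=1}^N.$$
If $V$ preserves $\mathcal C$, Lemma 4 provides step functions with finite disjoint jump sets. It also shows that, for $t\in S_j$, the positive vector $\gamma(t)$ is a multiple of the $j$-th column of $A$. This proves (ii).

Conversely, assume (ii). The $j$-th column of $A$ is a positive combination of the vectors $\gamma(t)$, $t\in S_j$. Each of them is therefore a positive multiple of that column, so $A^{-1}\gamma\ge0$ at all jumps. On each interval cut out by the jumps, $\gamma(t)$ is affine in $\mathbb P(X\le t)$, and $\gamma$ vanishes at the ends of $I$. Hence every $w_{q_i}$ is nonnegative. By Lemma 1, $P_0g=\sum_i\langle q_i,g\rangle e_i\in\mathcal C$ for $g\in\mathcal C$.

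For the last assertion, suppose that $S_j$ contains two points $s<t$. The $2\times2$ minors of $(\gamma(s),\gamma(t))$ are polynomials in the interval probabilities. It suffices to find one probability vector, possibly with zero entries, at which some minor is nonzero.

If a jump outside $S_j$ lies to the right of $s$, let $B_1=\{s\}$ and let $B_2$ consist of all jumps to its right. Otherwise let $B_2=\{t\}$ and let $B_1$ consist of all jumps to its left. Let $u_1,u_2\in\mathbb R^N$ be the total jumps of $(e_1,\dots,e_N)$ over $B_1$ and $B_2$. Exactly one of them is a multiple of the $j$-th coordinate vector, so they are linearly independent.

Put probability $1/3$ on each of the intervals just before $B_1$, between $B_1$ and $B_2$, and just after $B_2$. Then $\gamma(s)=(2u_1+u_2)/9$ and $\gamma(t)=(u_1+2u_2)/9$, which are linearly independent. ∎

### A.3 Proofs of Theorem 3 and Corollary 1

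Three further lemmas are needed. Let $q_*$ be the residual of $x^m/m!$ after projection on $\Pi_{m-1}$. In Lemmas 5 and 6, Assumption 3 holds, $v=q^{(m)}$ and $w=w_q$.

**Lemma 5.** *If $N\ge1$ and $\Delta=\Delta(V)<\infty$, there is a nonzero $q\in V_0$ with*
$$|v|\le1,\qquad \|q\|^2\le\frac{\|q_*\|^2}{N},\qquad \int w_-\le\Delta\|q\|^2,\qquad \int w_+\le(1+\Delta)\|q\|^2.$$
*If $x^m\in V$, then also $\int w=\|q\|^2$.*

**Lemma 6.** *There is $C=C(m,\kappa)$ such that every $q\perp\Pi_{m-1}$ with $|v|\le1$ and $\|q\|^2\le\|q_*\|^2/2$ satisfies*
$$\int|w|\le C\int\rho,\qquad\text{where }\rho=w_-+w_+(1-v).$$

**Lemma 7.** *Let $w(0)=w(1)=0$ and $|w''|\le1$, and suppose that $w(t)\le0$ for some $t\in(0,1)$. Then*
$$8\int_0^1 (w')^2\le7\int_0^1 w_++15\int_0^1 w_-.$$

*Proof of Theorem 3.* In (a) and (b) we may assume $\Delta<\infty$. Take $q$ from Lemma 5, and note that $N\ge2$ and $\int wv=\|q\|^2$.

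(a) We have $\int w_+v\ge\|q\|^2-\int w_-$. Therefore
$$\int\rho\le2\int w_-+\int w_+-\|q\|^2\le3\Delta\|q\|^2.$$
Lemma 6 gives $\|q\|^2\le\int|w|\le3C\Delta\|q\|^2$, so $\Delta\ge1/(3C)$.

(b) Here $w'=-q$, so $\int(w')^2=\int w=\int wv=\|q\|^2$. If $w>0$ throughout $(0,1)$, then $\int w(1-v)=0$ forces $v=1$. This means $q=q_*$, contrary to $\|q\|^2\le\|q_*\|^2/2$. Lemma 7 thus applies and gives
$$8\|q\|^2\le7\int w+22\int w_-\le(7+22\Delta)\|q\|^2.$$

(c) Define
$$w(t)=\begin{cases}18t-30t^2,&t\le1/2,\\ 18(1-t)^2-6(1-t),&t\ge1/2.\end{cases}$$
This function is continuously differentiable and vanishes at $0$ and $1$, so $q=-w'\in V_0$ and $w=w_q$. Its integrals over the two halves of $I$ are $1$ and $0$. Hence the left slope of $Pg$ is $\langle q,Pg\rangle=\langle q,g\rangle=\int wg'$. The function $w$ is negative exactly on $(2/3,1)$, and $\int w_-=1/9$. The right slope is symmetric.

Now consider linear splines on $N\ge2$ equal cells. If $B$ is a continuously differentiable quadratic spline on these cells with $B(0)=B(1)=0$, then $B'\in V$. Integration by parts gives $\int B\,(Pg)'=\int Bg'$.

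For an interior cell, take the quadratic B-spline centered on it. Its masses on three consecutive cells are $1/6,2/3,1/6$. For an end cell, subtract from this B-spline its reflection in the endpoint. The result is nonnegative on $I$, with masses $1/2$ and $1/6$.

After normalization, each cell thus has a probability density $B$ that puts mass at least $2/3$ on it. Let $0\le g'\le1$, and use the cell on which $|(Pg)'-1/2|$ takes its maximum $R$. We obtain $2R/3-R/3\le1/2$. Hence $-1\le(Pg)'\le2$. ∎

*Proof of Corollary 1.* The vectors satisfying (2) form a closed set. Some $g$ with $0\le g^{(m)}\le M$ has projection coefficients outside this set. Approximate $g^{(m)}$ in $L^1$ by polynomials with values in $(0,M)$, and integrate $m$ times. This gives a polynomial $g_0$ whose $\bar\beta$ is also outside the set.

The squared Euclidean norm of the bootstrap vector has conditional mean $k/n$, so $cv\le\sqrt{k/(\alpha n)}$. By the law of large numbers, the set defined by (1) shrinks to $\bar\beta$ in probability. It therefore misses the closed set with probability tending to one. ∎

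### A.4 Proof of Theorem 4

If $V$ has the stated form, the $e_j$ are mutually orthogonal. Lemmas 1 and 3, applied conditionally on $Z$, give $\langle e_j,g\rangle\ge0$ for $g\in\mathcal C$. So $V$ preserves $\mathcal C$.

Conversely, let $P\mathcal C\subset\mathcal C$. The closed subspace $\mathcal L=\mathcal C\cap(-\mathcal C)$ is invariant under the self-adjoint operator $P$. Hence $V=(V\cap\mathcal L)\oplus V_0$, where now $V_0=V\cap\mathcal L^\perp$, and the projection $P_0$ on $V_0$ preserves $\mathcal C$.

For $h\in V_0$, let $h^\sharp$ be the $m$-fold integral in $x$ of $(\partial_x^mh)_+$. As in the proof of Lemma 4, $P_0h^\sharp$ is the least upper bound of $h$ and $0$ in $V_0$. Thus $V_0\cap\mathcal C$ is generated by a basis $e_1,\dots,e_N$, and the dual basis satisfies $\langle q_i,g\rangle\ge0$ on $\mathcal C$.

Put $u_j=\partial_x^me_j$, and define weight functions conditionally on $Z=z$. Testing against $m$-fold integrals of bounded nonnegative functions shows that $w_{q_i}(\cdot,z)\ge0$ for almost every $z$. For $i\ne j$, the identity $\langle q_i,e_j\rangle=0$ then forces $w_{q_i}(\cdot,z)=0$ on the open set $U_j(z)=\{x:u_j(x,z)>0\}$.

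On $U_j(z)$ we have $\|e_j\|^2w_{q_j}=w_{e_j}>0$, so these sets are disjoint. It follows that on $U_j(z)$ we have $q_i=0$ and $0=\partial_x^mq_i=b_{ij}u_j$. Since $U_j(Z)$ is nonempty with positive probability, $b_{ij}=0$. The Gram matrix of the $e_j$ is the inverse of $(b_{ij})$, so it is diagonal too. For $i\ne j$,
$$0=\langle e_i,e_j\rangle=E\iint G_Z(s,t)\,u_i(s,Z)\,u_j(t,Z)\,ds\,dt,$$
where $G_z>0$ is the conditional kernel of Lemma 3. For almost every $z$, one of $u_i(\cdot,z)$ and $u_j(\cdot,z)$ therefore vanishes identically. The corresponding basis function vanishes at that $z$, since it is conditionally orthogonal to $\Pi_{m-1}$. ∎

### A.5 Proof of Proposition 1

After an affine change of variable and a rescaling of $g_0$, we may work on $[-1,1]$, with the kink at $1$ and the restriction $0\le g'\le1$. Take $g'=(1+T_d)/2$, where $T_d$ is the Chebyshev polynomial. Then $g'(1)=1$, and $g-Pg=aL_{d+1}$ for the Legendre polynomial $L_{d+1}$.

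Comparing the leading coefficients of the derivatives gives
$$2^{d-2}=a\,(d+1)\,2^{-d-1}\binom{2d+2}{d+1}.$$
Since $L_{d+1}'(1)=(d+1)(d+2)/2$, we obtain $(Pg)'(1)=1-4^{d-1}(d+2)/\binom{2d+2}{d+1}$. Returning to the original scale multiplies slopes by $-M$. ∎

## B Proofs for the Auxiliary Lemmas

### B.1 Proof of Lemma 1

For $r<m$,
$$w_q^{(r)}(t)=(-1)^r\int_{x>t}\frac{(x-t)^{m-1-r}}{(m-1-r)!}\,q(x)f(x)\,dx.$$
This gives the differential equation and, by dominated convergence, the limits at the right end. By orthogonality, the integral over $x>t$ is minus the integral over $x<t$, which gives the limits at the left end.

Fix $x_0\in I$. Let $\tilde\tau_t=\tau_t$ for $t\ge x_0$, and $\tilde\tau_t=\tau_t-(\cdot-t)^{m-1}/(m-1)!$ for $t<x_0$. For fixed $x$, the function $t\mapsto\tilde\tau_t(x)$ has one sign and is supported between $x_0$ and $x$. For $g\in\mathcal C$, the function
$$\tilde g=\int\tilde\tau_t\,g^{(m)}(dt) \tag{3}$$
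differs from $g$ by an element of $\Pi_{m-1}$. Moreover, $\int|\tilde\tau_t|\,g^{(m)}(dt)=|\tilde g|\in L^2$. Fubini's theorem gives the formula for $g\in\mathcal C$, and linearity extends it to $\mathcal C-\mathcal C$. ∎

### B.2 Proof of Lemma 2

We use the following form of Rolle's theorem. If $u\not\equiv0$ is locally absolutely continuous and tends to zero at $\ell$ ends of an interval, then $\operatorname{alt}(u')\ge\operatorname{alt}(u)-1+\ell$. To see this, integrate $u'$ between consecutive points of alternating sign, and between each such end and the nearest of those points.

The functions $w_q',\dots,w_q^{(m-1)}$ vanish at both ends of the block, either by Lemma 1 or because the adjacent cell is inactive. Hence
$$\operatorname{alt}(q)=\operatorname{alt}(w_q^{(m)})\ge\operatorname{alt}(w_q')+m-1.$$
The functions $q,\dots,q^{(m-2)}$ are continuous and vanish at the $\epsilon$ ends that lie in $I$. Hence
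$$\operatorname{alt}(q^{(m-1)})\ge\operatorname{alt}(q)+(m-1)(\epsilon-1)\ge\operatorname{alt}(w_q')+(m-1)\epsilon.$$
Finally, $q^{(m-1)}$ is a step function with $\nu$ jumps in the block, so $\operatorname{alt}(q^{(m-1)})\le\nu+1$. ∎

### B.3 Proof of Lemma 3

Let $w=w_{r_s}=G(s,\cdot)$. Since $w(s)=\|r_s\|^2>0$, both cells of $r_s$ are active, and Lemma 2 gives $\operatorname{alt}(w')\le2$ on $I$.

Suppose that $w(t)=0$ for some $t>s$. To the left of $t$, the derivative $w'$ takes a positive and then a negative sign. It cannot be positive on a set of positive measure to the right of $t$. As $w$ vanishes at $t$ and at the right end, it vanishes between them. The polynomial piece of $r_s$ to the right of $s$ is then zero, which gives $w(s)=0$, a contradiction.

Thus $G(s,t)>0$ for $t\ge s$ by continuity, and for all $s,t$ by symmetry. The formula for $w_q(t)=\langle r_t,q\rangle$ follows from Lemma 1. ∎

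### B.4 Proof of Lemma 4

The cone $K=V_0\cap\mathcal C=P_0\mathcal C$ is closed, and $K\cap(-K)=\{0\}$. It spans $V_0$, because $\mathcal C-\mathcal C$ contains the smooth compactly supported functions and is therefore dense in $L^2$. Order $V_0$ by $K$.

Let $h=h_1-h_2$ with $h_1,h_2\in K$. The measure $(h^{(m)})_+$ is at most $h_1^{(m)}$. Using it in (3) therefore defines a function $h^\sharp\in\mathcal C$, dominated by $|\tilde h_1|$. Since $h^\sharp$ and $h^\sharp-h$ lie in $\mathcal C$, the element $P_0h^\sharp$ is an upper bound of $0$ and $h$. If $u\in V_0$ is another upper bound, then $u-h^\sharp\in\mathcal C$, so $u-P_0h^\sharp\in K$. Thus $V_0$ is a vector lattice.

By Yudin's theorem, a closed cone that makes a finite-dimensional space a vector lattice is generated by a basis (Schaefer, 1974, Section II.3). Call this basis $e_1,\dots,e_N$.

(a) We have $P_0\tau_t=\sum_iw_{q_i}(t)e_i\in K$, so $w_{q_i}\ge0$. For $i\ne j$, the identity $\int w_{q_i}\,e_j^{(m)}(dt)=\langle q_i,e_j\rangle=0$ and continuity give $w_{q_i}=0$ on $S_j$. Since $e_j=\sum_i\langle e_i,e_j\rangle q_i$, Lemma 3 gives $\|e_j\|^2w_{q_j}=w_{e_j}>0$ on $S_j$. The supports are therefore disjoint.

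(b) If $b_{ij}=0$ for all $i\ne j$, then $q_j=b_{jj}e_j$, so $e_j$ is orthogonal to the other $e_i$. This is impossible, because Lemmas 1 and 3 give $\langle e_i,e_j\rangle>0$.

Choose $i\ne j$ with $b_{ij}\ne0$. Outside the finite set in Assumption 2, $e_j^{(m)}$ is a continuous function. If it were positive on an open interval, then $w_{q_i}$, and hence $q_i$, would vanish there. But $q_i^{(m)}=b_{ij}e_j^{(m)}\ne0$ on that interval. So $S_j$ lies in the finite set. ∎

### B.5 Proof of Lemma 5

The functions with $0\le g^{(m)}\le1$ span a dense subspace of $L^2$, so their projections span $V$. As $\Delta<\infty$, every element of $V$ has a bounded $m$-th derivative.

Let $h_1,\dots,h_N$ be an orthonormal basis of $V_0$, and let $u=(h_1^{(m)},\dots,h_N^{(m)})^T$. Choose a point $\xi$ of largest Euclidean norm in the essential range of $u$, which is compact. Put
$$q=|\xi|^{-2}\sum_j\xi_jh_j.$$
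Then $\|q\|^2=|\xi|^{-2}$, and $|v|=|\xi^Tu|/|\xi|^2\le1$.

For bounded $g^{(m)}$, the essential range of $(Pg)^{(m)}=\sum_j\langle g,h_j\rangle u_j$ contains
$$\sum_j\langle g,h_j\rangle\xi_j=\|q\|^{-2}\int w\,g^{(m)}.$$
The choices $g^{(m)}=1\{w<0\}$ and $g^{(m)}=1\{w>0\}$ give the bounds on $\int w_\pm$. If $x^m\in V$, the choice $g=x^m/m!$ gives $\int w=\|q\|^2$. Finally, since $G>0$,
$$N=\sum_j\|h_j\|^2=\iint G(s,t)\,u(s)^Tu(t)\,ds\,dt\le|\xi|^2\iint G=\frac{\|q_*\|^2}{\|q\|^2}.\qquad∎$$

### B.6 Proof of Lemma 6

Call $(f,v,q,w)$ a *solution* on a compact interval if
$$1/\kappa\le f\le\kappa,\qquad|v|\le1,\qquad q^{(m)}=v,\qquad w^{(m)}=(-1)^mfq.$$
Its state $\sigma=(w,\dots,w^{(m-1)},q,\dots,q^{(m-1)})$ solves a first-order linear system with bounded coefficients. Call an end of the interval *clamped* if $w,\dots,w^{(m-1)}$ vanish there.

*Step 1: compactness.* Consider a sequence of solutions on a fixed interval, with $\int|w|$ bounded on a fixed nondegenerate subinterval. We claim that, along a subsequence, $\sigma$ converges uniformly and $f,v$ converge weak-$*$. The limit is then a solution, and integrals of $\rho$ converge.

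If $\sup|\sigma|$ is bounded, the claim follows from the Arzelà–Ascoli and Banach–Alaoglu theorems. Otherwise divide $(v,q,w)$ by $\sup|\sigma|$ and pass to a limit. The limit has $v=0$, $\sup|\sigma|=1$, and $w=0$ on the subinterval. So $\sigma=0$ there, and hence everywhere by uniqueness for linear systems, a contradiction.

In particular, the infimum $\lambda$ of $\int|w|$ over solutions on a unit interval with $v=1$ is positive. Fix $\theta=2^{-2m-2}\lambda$.

*Step 2: solutions with $\rho=0$.* For such a solution, $w\ge0$, and $v=1$ almost everywhere on $\{w>0\}$. The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Repeated use of this fact gives $\sigma=0$ and $v=0$ almost everywhere on $\{w=0\}$. With $D=\{\sigma=0\}$, we therefore have $v=1-1_D$ almost everywhere.

Between two points of $D$ we have $\int v=0$. The closed set $D$ is thus an interval, a point, or empty.

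If $D$ is nonempty, it contains every clamped end. Otherwise, let $y$ be the point of $D$ nearest to that end. Between them, $q(x)=(x-y)^m/m!$ has a constant sign, so $w^{(m-1)}$ cannot vanish at both points.

*Step 3: the case $\int_0^1|w|\ge\theta4^{-2m-1}$.* Since $|w(t)|\le\|q\|\|\tau_t\|\le1$, it suffices to bound $\int\rho$ away from zero. If this fails along a sequence $(f_n,v_n,q_n,w_n)$, Step 1 gives a limit $(f,v,q,w)$ with $\rho=0$, $w\not\equiv0$, and both ends clamped. By Step 2, $D$ is empty and $v=1$.

Thus $q-x^m/m!\in\Pi_{m-1}$. The hypothesis and the minimizing property of $q_*$ give $\int q_n^2f_n\le\frac12\int q^2f_n$. In the limit, $\int q^2f\le\frac12\int q^2f$, which is impossible.

*Step 4: the case $\int_0^1|w|<\theta4^{-2m-1}$.* Write $B(x,r)=[x-r,x+r]\cap[0,1]$. For each $x$ with $w(x)\ne0$, let $r_x$ be the largest $r$ such that
$$\int_{B(x,r)}|w|\ge\theta r^{2m+1}. \tag{4}$$
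Then $0<r_x<1/4$, equality holds at $r_x$, and (4) fails for all larger $r$. We claim that, for some $c_0=c_0(m,\kappa)>0$,
$$\int_{B(x,2r_x)}\rho\ge c_0\,r_x^{2m+1}. \tag{5}$$

Suppose that (5) fails along a sequence. Move $x$ to $0$, divide lengths by $r_x$, divide $q$ by $r_x^m$, and divide $w$ by $r_x^{2m}$. This gives solutions on intervals $[a_n,b_n]\subset[-2,2]$ containing $0$, with $\int\rho\to0$. At least one end equals $\pm2$, and any end different from $\pm2$ is clamped.

Extend the solutions to $[-2,2]$ with $f=1$ and $v=0$, and apply Step 1 along a subsequence. We obtain a solution on a limiting interval $[a,b]$ with
$$\rho=0,\qquad\int_{[a,b]\cap[-1,1]}|w|=\theta,\qquad\int_a^b|w|\le2^{2m+1}\theta<\lambda.$$
If $b=2$, then $D$ meets $[1,2]$, since otherwise $v=1$ there and $\int|w|\ge\lambda$. Likewise, $D$ meets $[-2,-1]$ if $a=-2$. So $D$ is nonempty, and by Step 2 it also contains any end different from $\pm2$. Being an interval, $D$ contains $[a,b]\cap[-1,1]$. This contradicts $\theta>0$ and proves (5).

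By the Vitali covering lemma, there are disjoint intervals $[x_i-2r_{x_i},x_i+2r_{x_i}]$ whose fivefold enlargements cover $\{w\ne0\}$. The failure of (4) at $10r_{x_i}$, together with (5), gives
$$\int|w|\le\sum_i\theta(10r_{x_i})^{2m+1}\le\frac{10^{2m+1}\theta}{c_0}\int\rho.\qquad∎$$

### B.7 Proof of Lemma 7

Put $\Psi=7w_++15w_--8(w')^2$ and $\Phi(y)=(2y_+)^{3/2}/3$. The function $w$ has an interior minimizer $t_*$, at which $w'=0$ and $w\le0$. By reflection, it suffices to prove $\int_0^{t_*}\Psi\ge0$.

On an interval where $w'\ne0$, use $y=w(t)$ as the variable, so that
$$\int\Psi\,dt=\int\left(\frac{7y_++15y_-}{|w'|}-8|w'|\right)dy. \tag{6}$$
The integrand decreases in $|w'|$. Also, $(w')^2/2$ is a 1-Lipschitz function of $y$, because $|w''|\le1$.

Let $t_0$ be the first zero of $w'$ in $[0,t_*]$, and let $H=w(t_0)$. On $[0,t_0]$ we have $(w')^2\le2|H-w|$. If $H\ge0$, substituting this bound in (6) gives the lower bound $(7-8)(2H)^{3/2}/3$. If $H<0$, it gives $(15-8)|2H|^{3/2}/3$. In both cases,
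$$\int_0^{t_0}\Psi\ge-\Phi(H). \tag{7}$$

Next take a component of $\{w'\ne0\}$ in $(t_0,t_*)$. On it, $w$ moves monotonically between two levels $a<b$, and $(w')^2\le2\min\{w-a,b-w\}$. We claim that
$$\int\Psi\ge\Phi(b)-\Phi(a) \tag{8}$$
on this component. By (6), it suffices to treat equality in the bound on $(w')^2$. Both sides are then homogeneous of degree $3/2$ in $(a,b)$, so take $b-a=1$.

Up to time reversal, the path is $a+t^2/2$ on $[0,1]$ and $b-(2-t)^2/2$ on $[1,2]$. It has $\int(w')^2=2/3$ and $\int w=a+b$. Let $R$ be three times the difference between the two sides of (8). There are four cases.

- If $a\ge0$, concavity of the square root gives $\Phi(b)-\Phi(a)\le\sqrt{2a+1}$. Hence $R\ge21(2a+1)-16-3\sqrt{2a+1}\ge2$.

- If $a=-s^2/2$ with $0\le s\le1$, then $\int w_-=s^3/3$. Convexity in $s^2$ gives $(2-s^2)^{3/2}\le(17-11s^2)/6$. Hence
$$R=5-21s^2+22s^3-(2-s^2)^{3/2}\ge\tfrac{13}6-\tfrac{115}6s^2+22s^3.$$
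The cubic is minimized at $s=115/198$, where it equals $\frac{13}6-\frac{115}{18}\left(\frac{115}{198}\right)^2>0.01$.

- If $b=s^2/2$ with $0\le s\le1$, then $\int w_+=s^3/3$, and $R=29-45s^2+21s^3\ge5$.

- If $b\le0$, then $R=45(1-2b)-16>0$.

This proves (8). Since $\Psi\ge0$ on $\{w'=0\}$, summing over components gives
$$\int_{t_0}^{t_*}\Psi\ge\int_{t_0}^{t_*}|(\Phi\circ w)'|\ge\Phi(H)-\Phi(w(t_*))=\Phi(H).$$
Adding (7) completes the proof. ∎
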